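\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}
\begin{center}
{\bfseries Difference-in-Differences Inference for Rare Reports and Large Control Pools}\\[4pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Hoshino and Nakano (2026) adjust difference-in-differences intervals for the choice of a control group, using a covariance estimated from the same sample. They prove that the calibration error tends to zero for a fixed menu of polynomial comparisons. We find its exact worst-case order. With $n$ observations per region and $2+\delta$ moments, $0<\delta\le1$, it is $n^{-\delta/2}$. With three moments, coverage holds uniformly over reports of probability at least $\rho_n$ if and only if $\sqrt n\rho_n\to\infty$. At the threshold, the interval can fail for smooth outcomes solely because the covariance is estimated. A second bound has an absolute constant and lets the dimension and the rule grow. When controls are ranked on $m$ pre-treatment contrasts, reports may be almost as rare as $n^{-m/2}$ and the pool almost as large as $n^{m/2}$. With more controls, coverage can tend to zero.

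\smallskip\noindent Journal of Economic Literature classification: C12, C21, C23.

\section{Introduction}

How unlikely can the choice of a control group be before the interval that adjusts for it stops working? \citet{HN2026} rank 39 jurisdictions as controls for Washington's minimum-wage increase. If the candidates were equally likely to win, each would be reported in fewer than 3 percent of samples. A reader who sees one winner needs a guarantee for an event of that size.

Their main result, Theorem~8, shows that a calibration error $D_n$ tends to zero. Coverage conditional on a report of probability $p$ is then within $2D_n/p$ of its nominal level. The proof uses compactness and gives no rate, so it identifies no vanishing probability that is safe. It also fixes the dimension, the number of candidates, and the number and degree of the polynomial comparisons.

We keep their interval and relax each of these restrictions. Theorem~\ref{thm:rate} gives $D_n=O(n^{-\delta/2})$ under their regional sampling assumptions, with $2+\delta$ moments and $0<\delta\le1$. This is faster than the covariance estimate converges. With three moments, that estimate can be wrong by nearly $n^{-1/3}$, while the calibration error is $O(n^{-1/2})$. Theorem~\ref{thm:general} is a finite-sample bound for any sampling scheme. It contains their Theorem~8 and allows the dimension and the rule to grow. Theorem~\ref{thm:rank} treats ranking by fit on $m$ pre-treatment contrasts. The conditional error is then at most a constant times $n^{-1/2}p^{-1/m}\log n$, however many controls compete.

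Can these guarantees be pushed further? Theorem~\ref{thm:lower} shows that the first rate is exact and the other two are sharp up to logarithmic factors. One of its designs has smooth, skewed outcomes and a report of probability of order $n^{-1/2}$. The interval based on the true covariance is asymptotically exact, and the feasible interval undercovers.

The pivot comes from \citet{Lee2016} and, for quadratic selection, \citet{LT2015}. \citet{TRTW2018} and \citet{AKM2021,AKM2024} prove uniform asymptotic validity in fixed dimension, without rates. \citet{TT2017} allow growing dimension for affine selection with known covariance. Guarantees for rare selection events have been obtained by randomizing the selection or holding out data \citep{TT2018,Panigrahi2023,WPH2024}, and \citet{BGGP2026} develop randomized inference on winners. These methods change the comparison that is reported. \citet{RY2023} leave vanishing selection probabilities open in their likelihood framework. The Online Appendix of \citet{HN2026} protects rare reports with a conservative interval that requires Gaussian outcomes. We know of no earlier sharp rate for the nonrandomized pivot with a covariance matrix estimated from the selection sample. Without selection, Theorem~\ref{thm:rate} reduces to the familiar rate for Student's statistic \citep{BG1996}.

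\section{The report, the interval, and its calibration error}

\subsection{Data and reporting rules}
Let $Y\in\R^d$ collect the outcome means. It has mean $\mu$ and reference covariance $\Sigma\succ0$, estimated by a symmetric matrix $\widehat\Sigma$. Report $s$ is made on the event $E_s=\{Y\in A_s\}$, which has probability $p_s$. It uses a fixed contrast $c_s\ne0$, with estimate $\widehat\theta_s=c_s'Y$ and target $\theta_s=c_s'\mu$. For a difference-in-differences (DiD) contrast under parallel trends, $\theta_s$ is the average treatment effect on the treated.

A report has \emph{total degree} at most $K\ge1$ if membership in $A_s$ is determined by the signs of nonzero polynomials whose degrees sum to at most $K$. The coefficients are unrestricted. Condition (S) of \citet{HN2026}, with $M_0$ polynomials of degree at most $D$, gives $K=M_0D$.

Under \emph{regional sampling}, regions $j=0,\ldots,J$ are independent and region 0 is treated. Region $j$ supplies $n_j\ge2$ independent and identically distributed (i.i.d.) paths $X_{ji}\in\R^T$, with mean $\mu_j$ and covariance $\Gamma_j$. The vector $Y$ stacks the sample means $\bar X_j$. The matrices $\Sigma$ and $\widehat\Sigma$ are block diagonal with blocks $\Gamma_j/n_j$ and $\widehat\Gamma_j/n_j$, where $\widehat\Gamma_j$ is the unbiased sample covariance. For each report, fix a set of \emph{active} regions that contains the support of $c_s$. A single-control DiD needs two. Only active regions must have $\Gamma_j\succ0$.

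We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The centered normal density with variance $v$ is $\phi_v$, with $\phi=\phi_1$, and $\Phi$ is the standard normal distribution function.

\subsection{The feasible interval}
Put $\widehat v=c_s'\widehat\Sigma c_s$. The estimates that would reproduce the report form the set
\[
 \mathcal T=\{x:Y+\widehat\Sigma c_s(x-\widehat\theta_s)/\widehat v\in A_s\}.
\]
Define
\[
 F_\theta=\frac{\int_{\mathcal T\cap(-\infty,\widehat\theta_s]}\phi_{\widehat v}(x-\theta)\,dx}
 {\int_{\mathcal T}\phi_{\widehat v}(x-\theta)\,dx},\qquad
 \mathcal C_s=\{\theta:\alpha/2\le F_\theta\le1-\alpha/2\}.
\]
If $\widehat v\le0$ or the denominator vanishes, set $F_\theta=1/2$. The pivot is $U_s=F_{\theta_s}$, and its calibration error is
\[
 D_s=\sup_{0\le u\le1}|P(U_s\le u,E_s)-up_s|.
\]
Evaluating at $1-\alpha/2$ and taking a left limit at $\alpha/2$ gives, for $p_s>0$,
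\begin{equation}\label{eq:coverage}
 |P(\theta_s\in\mathcal C_s\mid E_s)-(1-\alpha)|\le 2D_s/p_s.
\end{equation}
If every sample yields a report, the marginal coverage error is at most $2\sum_sD_s$. The quantity $D_n$ of \citet{HN2026} is the supremum of $D_s$ over reports and sampling laws.

Those authors also return the whole line when a defining polynomial vanishes at $Y$ or the covariance is not positive definite, and they allow an eigenvalue floor. The proofs show that these conventions affect neither Theorem~\ref{thm:general} nor, under their regional assumptions, Theorem~\ref{thm:rate}.

\section{Feasible inference for rare reports and growing rules}

\subsection{The rate under regional sampling}

\begin{theorem}[Calibration rate with estimated covariance]\label{thm:rate}
Under regional sampling, let report $s$ have total degree at most $K$, and let its active regions have at most $d_0$ coordinates in total. Suppose that, for some $0<\delta\le1$, every active region satisfies
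\[
 n_j\ge n,\qquad \E|\Gamma_j^{-1/2}(X_{j1}-\mu_j)|^{2+\delta}\le B.
\]
Then
\[
 D_s\le Cn^{-\delta/2},
\]
where $C$ depends only on $(d_0,K,B,\delta)$. The conditional coverage error is at most $2Cn^{-\delta/2}/p_s$.
\end{theorem}

The assumptions of \citet[Corollary~10]{HN2026} imply these conditions, with $\delta$ replaced by $\min(\delta,1)$. We need no eigenvalue bounds, and the inactive regions may have small samples. Perfect fit, population ties, and discrete outcomes are all covered.

The rate is faster than that of $\widehat\Sigma$ because the pivot is exact under the normal law whose covariance it uses. After we decouple $\widehat\Sigma$ from $Y$, the leading error is therefore linear in $\widehat\Sigma-\Sigma$ and averages out. The main difficulty is that the pivot can jump when the conditional line tilts. Lemma~\ref{lem:stable} bounds the set of samples on which a tilt changes the test decision.

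\begin{corollary}[The threshold for rare reports]\label{cor:threshold}
Fix $0<\alpha<1$. Consider all designs in Theorem~\ref{thm:rate} for $\delta=1$, fixed $d_0\ge6$ and $K\ge2$, and a sufficiently large fixed $B$. Conditional coverage converges to $1-\alpha$ uniformly over reports with $p_s\ge\rho_n$ if and only if $\sqrt n\rho_n\to\infty$.
\end{corollary}
Sufficiency follows from \eqref{eq:coverage}. For necessity, apply Theorem~\ref{thm:lower}(b) along a subsequence on which $\sqrt n\rho_n$ is bounded.

\subsection{Growing dimension and growing rules}
The next result uses no sampling structure. Put
\[
 Z=\Sigma^{-1/2}(Y-\mu),\qquad W=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}.
\]
The dependence between $Z$ and $W$ is arbitrary.

\begin{theorem}[A bound with an absolute constant]\label{thm:general}
Let report $s$ have total degree at most $K$. Suppose the data can be coupled with $G\sim N(0,I_d)$ so that
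\[
 P(|Z-G|>\epsilon\text{ or }\|W-I_d\|>\epsilon)\le\eta,
\]
where $0<K\epsilon\le1/2$. Then, for an absolute constant $C$,
\[
 D_s\le\eta+CK\epsilon\sqrt{\log\{1/(K\epsilon)\}}.
\]
\end{theorem}

Assumption~1 of \citet{HN2026} requires uniform bounded-Lipschitz convergence to normality, uniform covariance consistency, and eigenvalue bounds. By Strassen's theorem it supplies such couplings, with $\epsilon_n,\eta_n\to0$ uniformly. Fixed $K$ recovers their Theorem~8. Theorem~\ref{thm:general} needs only $K_n\epsilon_n\to0$ and $\eta_n\to0$, in any dimension.

For regional sampling with four moments, define
\[
 r_n^2=\sqrt T\sum_{j\text{ active}}n_j^{-1}\E|\Gamma_j^{-1/2}(X_{j1}-\mu_j)|^4.
\]
Condition on the inactive regions. Theorem~1 of \citet{Bonis2020} gives a coupling with $\E|Z-G|^2\le Cr_n^2$, and a variance calculation gives $\E\|W-I\|^2\le Cr_n^2$. Taking $\epsilon=(r_n/K)^{1/2}$ shows that $D_s\to0$ whenever $Kr_n\to0$. With a fixed active dimension and bounded fourth moments, the rule may thus use $o(\sqrt n)$ arbitrary quadratic comparisons.

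\subsection{Ranking many candidate controls}
Ranking by fit tolerates rarer reports. Fix an $m\times T$ matrix $R$ of rank $m$ and a norm $|\cdot|_*$ on $\R^m$. Among $J\ge2$ candidates, select the one that minimizes
\[
 |R(\bar X_0-\bar X_j)|_*,
\]
using a fixed priority at ties. The researcher may also require this minimum to fall below a fixed cutoff. Squared-error, absolute-error, and worst-period fit all have this form. With $m_P$ pre-treatment dates, centered fit has $m=m_P-1$, and fit on levels and paths has $m=m_P$.

\begin{theorem}[Ranking with any number of rivals]\label{thm:rank}
Under regional sampling, let $c_s$ be supported on regions $0$ and $s$. Suppose that, for $j\in\{0,s\}$,
\[
 2\le n\le n_j\le Bn,\qquad B^{-1}I_T\preceq\Gamma_j\preceq BI_T,\qquad
 \E e^{|X_{j1}-\mu_j|/B}\le2.
\]
Then
\[
 D_s\le C\,\frac{\log n}{\sqrt n}\,p_s^{1-1/m},
\]
where $C$ depends only on $T$, $B$, $R$, and the norm. Conditional coverage therefore converges to $1-\alpha$ whenever $p_s(\sqrt n/\log n)^m\to\infty$. If the conditions hold for every candidate, then
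\[
 \sum_{s=1}^JD_s\le CJ^{1/m}\frac{\log n}{\sqrt n}.
\]
\end{theorem}

With five pre-treatment dates and centered fit, the pool may contain $o(n^2/\log^4n)$ controls. The vector of means can then have far more coordinates than any region has observations.

\section{When the feasible interval fails}

\begin{theorem}[Limits of the guarantees]\label{thm:lower}
Fix $0<\alpha<1$. Parts (a)--(c) use DiD panels with $n$ observations per region, zero effect, and $\theta_s=0$ for every candidate.
\begin{enumerate}
\item[(a)] For each $0<\delta\le1$, some designs in Theorem~\ref{thm:rate}, with $d_0=6$ and an absolute bound $B$, have $\liminf n^{\delta/2}D_s>0$.
\item[(b)] For every $L_0<\infty$, there are designs with one control, three periods, and one quadratic pre-trend screen such that
\[
 L_0<\lim\sqrt n\,p_s<\infty,\qquad \lim P(\theta_s\in\mathcal C_s\mid E_s)<1-\alpha.
\]
The outcomes have smooth densities, and their standardized third moments are eventually bounded by an absolute constant. With $\Sigma$ in place of $\widehat\Sigma$, conditional coverage converges to $1-\alpha$.
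\item[(c)] If $J/n^{m/2}\to\infty$ and $\log J=o(n)$, there are designs satisfying the conditions of Theorem~\ref{thm:rank} for every candidate, with a fixed $B$, in which marginal coverage after ranking by centered squared fit tends to zero.
\item[(d)] For each integer $K\ge2$ and $0<\epsilon\le1/(2K)$, some design in Theorem~\ref{thm:general} has $d=2$, $\eta=0$, and $D_s\ge cK\epsilon$, where $c>0$ is absolute.
\end{enumerate}
\end{theorem}

In part (b), the pre-treatment gap is almost uncorrelated with the effect estimate. The true conditional line runs nearly parallel to a narrow acceptance region, so sampling error in its slope decides where it leaves that region. Skewness makes the slope error covary with the effect estimate, and the pivot ignores this dependence.

\section{Discussion}
Researchers can keep the interval of \citet{HN2026} for many reports whose probability vanishes. Under general polynomial rules with three moments, the relevant quantity is $\sqrt n\,p_s$. Under ranking by fit it is $\sqrt n\,p_s^{1/m}$, up to a logarithm. Here $n$ is the smallest sample that enters the reported contrast.

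We have not determined whether the logarithms in Theorems~\ref{thm:general} and~\ref{thm:rank} are needed. The constant in Theorem~\ref{thm:rate} is not explicit, so the result gives an order of accuracy and no numerical guarantee for a given data set. The bounds concern coverage and leave interval length aside.

\appendix
\numberwithin{equation}{section}
\section{Proofs of the calibration bounds}

\subsection{The standardized pivot}
We drop the label $s$. Let $\gamma$ denote standard Gaussian measure and $S^\rho$ the closed $\rho$-neighborhood of a set $S$. Constants $c,C$ may change between lines.

Invertible affine changes of coordinates preserve the pivot and the total degree. So does positive rescaling of the contrast. We may therefore work with $(Z,W)$ and, when convenient, rotate the contrast to the first coordinate. Write $z=(t,r)\in\R\times\R^{d-1}$, and write the first column of $W$ as $v(1,\beta')'$. For $W\succ0$ and fixed $u\in[0,1]$, put
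\begin{align*}
 M(z,W)&=\int_{\R}\ind_A(x,r+(x-t)\beta)\phi_v(x)\,dx,\\
 N(z,W)&=\int_{-\infty}^t\ind_A(x,r+(x-t)\beta)\phi_v(x)\,dx,\\
 f(z,W)&=\ind_A(z)\,[\ind\{N(z,W)\le uM(z,W)\}-u].
\end{align*}
If $Z\notin\partial A$ and $W\succ0$, then $f(Z,W)=\ind_E(\ind\{U\le u\}-u)$. Two values of $f$ differ by at most one. All bounds below are uniform in $u$.

Under $N(0,W)$, $t$ is independent of $r-t\beta$. Given the latter, the map $t\mapsto N$ carries the measure $\ind_A\phi_v(t)\,dt$ to Lebesgue measure on $[0,M]$. For every Borel $A$ this gives the known exactness of the Gaussian pivot,
\begin{equation}\label{eq:exact}
 \int f(z,W)\phi_W(z)\,dz=0.
\end{equation}
It also gives, for all $r$, $y$, and $\Delta\ge0$,
\begin{equation}\label{eq:slice}
 \int\ind_A(t,r)\ind\{|N((t,r),I)-y|\le\Delta\}\phi(t)\,dt\le2\Delta.
\end{equation}
Inequality \eqref{eq:slice} lets us avoid any lower bound on the denominator $M$.

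\subsection{Stability of the test decision in the covariance}
Fix $d$ and $K$. The real field expanded by $\exp$ and $\Phi$ is o-minimal \citep{Wilkie1999}. Consequently, the sets defined by one first-order formula in this structure, as its real parameters vary, meet every line in a uniformly bounded number of intervals \citep[Chapter~3]{vdD1998}. We call such a collection a definable family. The sets $A$ of total degree at most $K$ form one. The functions $M$ and $N$ are sums of boundedly many values of $\pm\Phi$ at definable endpoints. Definability is preserved by suprema, sections, and affine maps. Hence the sets and functions to which we apply the next two facts belong to finitely many definable families that depend only on $(d,K)$.

The first fact concerns boundaries. Let $\nu$ be a product of probability measures on $\R$ with densities at most one. For sets $S$ and functions $g$ with values in $[0,a]$, taken from definable families,
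\begin{equation}\label{eq:osc}
 \nu\{(\partial S)^\rho\}\le C\rho,\qquad \int\osc_\rho g\,d\nu\le Ca\rho.
\end{equation}
Here $\osc_\rho g(y)$ is the oscillation of $g$ on the ball of radius $\rho$ about $y$. To prove the first bound, enlarge $S$ by $[-2\rho,2\rho]$ in one coordinate at a time. Each step starts from a definable set, so it adds length at most $C\rho$ on each line in that direction. Apply Fubini's theorem, and repeat for the complement. The second bound follows by applying the first to $\{g>x\}$ and integrating over $x\in[0,a]$.

The second fact is a normal approximation. Let $S_n$ be a normalized sum of $n$ i.i.d.\ centered vectors with identity covariance and third absolute moment $b_3$. For every Borel set $S$,
\begin{equation}\label{eq:BE}
 |P(S_n\in S)-\gamma(S)|\le Cb_3n^{-1/2}+C\sup_y\gamma\{(\partial S)^{Cb_3n^{-1/2}}+y\},
\end{equation}
where $C$ depends only on the dimension (\citealp{Bhatt1975}; \citealp[Chapter~3]{BR1976}). By \eqref{eq:osc}, the error is $O(b_3n^{-1/2})$ uniformly over a definable family.

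Let $\|\cdot\|_F$ be the Frobenius norm, and let $\mathcal W$ consist of the symmetric matrices with $\|W-I\|_F\le1/2$. For $W\in\mathcal W$, define
\[
 \mathcal B_\epsilon(W)=\{z:f(z,W')\ne f(z,W)\text{ for some }W'\in\mathcal W
 \text{ with }\|W'-W\|_F\le\epsilon\}.
\]

\begin{lemma}[Samples on which the decision can change]\label{lem:stable}
For each $c>0$ there is $C=C(d,K,c)$ such that, for all $W\in\mathcal W$, $y\in\R^d$, and $\epsilon>0$,
\[
 \int_{\mathcal B_\epsilon(W)}e^{-c|z-y|^2}\,dz\le C\epsilon e^{C|y|}.
\]
\end{lemma}
\begin{proof}
Transforming by $W^{-1/2}$ reduces the claim to $W=I$, with perturbations $\|W'-I\|\le\epsilon$, after changing constants. We show that the relevant set has volume at most
\begin{equation}\label{eq:cube}
 C\epsilon(k+1)^3e^k
\end{equation}
in each cube $\pm[k,k+1]\times Q$, where $k\ge0$ is an integer and $Q$ is a unit cube in $\R^{d-1}$. Summing over cubes proves the lemma. We may assume $\epsilon(k+1)^2\le1/4$, since otherwise \eqref{eq:cube} is trivial. The parameters of $W'$ then satisfy $|v-1|\le\epsilon$ and $|\beta|\le2\epsilon$.

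Take $t\in[-k-1,-k]$ and put $a=e^{-k^2/2}$. We have $N\le\Phi(-k/\sqrt v)\le\frac12e^{1/8}a<a$. Thus $N\le uM$ exactly when $H:=N-\min(a,uM)\le0$. Let $\Delta(r)$ be the supremum of $|H(z,W')-H(z,I)|$ over these $t$ and $W'$. A change in $f$ requires $z\in A$ and $|H(z,I)|\le\Delta(r)$. Since $M(z,I)$ does not depend on $t$, \eqref{eq:slice} bounds the length of the set of such $t$ by $2\Delta(r)/\phi(k+1)\le Ce^k\Delta(r)/a$. It remains to prove
\begin{equation}\label{eq:Delta}
 \int_Q\Delta(r)\,dr\le C\epsilon a(k+1)^3.
\end{equation}

\emph{The variance.} For measurable $0\le g\le1$, let $\Lambda(v)=\int g\phi_v$. Use $|\partial_v\phi_v(x)|\le C(1+x^2)\phi_v(x)$ and split the integral at $|x|=2(k+1)$. This gives $|\Lambda'(v)|\le C(k+1)^2\{\Lambda(v)+a\}$. Hence $\min(a,\Lambda)$ has Lipschitz constant $C(k+1)^2a$. Both terms of $H$ have this form, so replacing $v$ by one costs at most $C\epsilon a(k+1)^2$.

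\emph{The tilt on $|x|\ge k$.} Tilting the line changes the indicator at $x$ only if $(x,r)$ lies within $4\epsilon(|x|+1)$ of $\partial A$. Apply \eqref{eq:osc} on each cube $\pm[j,j+1]\times Q$ with $j\ge k$. The contribution to \eqref{eq:Delta} is at most $C\epsilon\sum_{j\ge k}(j+2)\phi(j)\le C\epsilon a(k+1)$. This accounts for all of $N$ and for the part of $M$ outside $I_0=[-k,k]$.

\emph{The tilt on $I_0$.} Assume $k\ge1$. For an interval $\mathcal I$ with midpoint $x_{\mathcal I}$ and length $|\mathcal I|$, define
\begin{align*}
 M_{\mathcal I}(r,\beta)&=\min\Big\{a,\ u\int_{\mathcal I}\ind_A(x,r+(x-x_{\mathcal I})\beta)\phi(x)\,dx\Big\},\\
 O_{\mathcal I}(r)&=\sup_{|\beta|\le2\epsilon}|M_{\mathcal I}(r,\beta)-M_{\mathcal I}(r,0)|.
\end{align*}
Both take values in $[0,a]$ and are definable, with the endpoints of $\mathcal I$ among the parameters. If $\mathcal I_1,\mathcal I_2$ are the halves of $\mathcal I$, then
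\[
 M_{\mathcal I}(r,\beta)=\min\Big\{a,\sum_{l=1}^2M_{\mathcal I_l}\big(r+(x_{\mathcal I_l}-x_{\mathcal I})\beta,\beta\big)\Big\}.
\]
Therefore
\[
 O_{\mathcal I}\le\sum_{l=1}^2\big\{O_{\mathcal I_l}+\osc_{\epsilon|\mathcal I|}O_{\mathcal I_l}
 +\osc_{\epsilon|\mathcal I|}M_{\mathcal I_l}(\cdot,0)\big\}.
\]
By \eqref{eq:osc}, $\int_QO_{\mathcal I}\le\int_Q(O_{\mathcal I_1}+O_{\mathcal I_2})+C\epsilon a|\mathcal I|$. Bisect $I_0$ through $k^2$ generations. Each generation costs $C\epsilon ak$. On the final intervals the tilt moves points by at most $2k2^{-k^2}\epsilon$. The first bound in \eqref{eq:osc}, for $\phi(x)\,dx\,dr$ on $\R\times Q$, shows that their total contribution is at most $C\epsilon k2^{-k^2}\le C\epsilon ak$. Thus $\int_QO_{I_0}\le C\epsilon ak^3$.

The tilted line through $(t,r)$ passes through $(0,r-t\beta)$. With $\rho=2\epsilon(k+1)$,
\[
 |M_{I_0}(r-t\beta,\beta)-M_{I_0}(r,0)|\le\{O_{I_0}+\osc_\rho O_{I_0}+\osc_\rho M_{I_0}(\cdot,0)\}(r).
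\]
One more use of \eqref{eq:osc} completes the proof of \eqref{eq:Delta}. For $t\in[k,k+1]$, write the decision as $M-N\ge(1-u)M$. The same argument applies to $M-N$ and $1-u$.
\end{proof}

\subsection{Regional sampling}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The vector $\widehat\Sigma c_s$ vanishes on inactive regions. Condition on those regions. The section of $A$ has total degree at most $K$ once constant polynomials are discarded, so we may assume that all regions are active. Put $\ell=n^{-\delta/2}$ and assume, as we may, that $n$ is large. For a symmetric matrix outside $\mathcal W$, redefine $f$ and $\mathcal B_\epsilon$ by first projecting it onto $\mathcal W$. This projection is 1-Lipschitz in the Frobenius norm.

\emph{Step 1: truncation.} Index all observations by $i$. For an observation in region $j$, let $\xi_i$ be $n_j^{-1/2}\Gamma_j^{-1/2}(X_{ji}-\mu_j)$, placed in block $j$. Then $Z=\sum_i\xi_i$ and $\sum_i\E|\xi_i|^{2+\delta}\le C\ell$. With $\widetilde W=\sum_i\xi_i\xi_i'$, block $j$ of $W$ is $(n_j\widetilde W_j-Z_jZ_j')/(n_j-1)$.

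Replace $\xi_i$ by $\xi_i\ind\{|\xi_i|\le1\}$ throughout. This changes the sample with probability $O(\ell)$. Afterward,
\begin{equation}\label{eq:moments}
 \sum_i|\E\xi_i|+\sum_i\E|\xi_i|^3+\|\E\widetilde W-I\|_F+\|\Var Z-I\|_F+\E\|\widetilde W-I\|_F^2\le C\ell.
\end{equation}
The last term uses $|\xi_i|^4\le|\xi_i|^{2+\delta}$. Also,
\[
 \E e^{y'\xi_i}\le\exp\{|y|\,|\E\xi_i|+|y|^2e^{|y|}\E|\xi_i|^2\},
\]
so $\E e^{b|Z|}\le C_b$ for every fixed $b$. Since $n\ell^2\ge1$, Markov's inequality gives $\|W-\widetilde W\|_F\le\ell$ and $W\in\mathcal W$ outside an event of probability $O(\ell)$.

\emph{Step 2: removing moderate observations from the covariance error.} Call an observation \emph{moderate} if $|\Gamma_j^{-1/2}(X_{ji}-\mu_j)|\le\tau$. Choose $\tau=\tau(B,\delta)$ so that this has probability at least $3/4$, and so that the standardized observation has conditional covariance between $I/2$ and $2I$ given that it is moderate. Truncation leaves these observations unchanged for large $n$. Let $\mathcal F$ record which observations are moderate and the values of the others. Put
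\[
 \bar\xi_i=\E(\xi_i\mid\mathcal F),\quad \omega_i=\E(\xi_i\xi_i'\mid\mathcal F),\quad
 \bar Z=\sum_i\bar\xi_i,\quad \bar W=\sum_i\omega_i.
\]
The pairs $(\bar\xi_i,\omega_i)$ are independent, since each depends on one observation.

Outside an event of probability $O(1/n)$, at least half of the observations in each region are moderate. Given $\mathcal F$, they are bounded and i.i.d.\ within regions, so \eqref{eq:BE} applies to them one region at a time. In particular, $Z$ lies on the zero set of a defining polynomial with probability $O(n^{-1/2})$. It therefore suffices to show that $\E f(Z,W)=O(\ell)$. The events just discarded also contain the exceptions of \citet{HN2026} for large $n$, if all regions are taken as active under their assumptions.

Split the moderate observations of each region into two halves by index. Correspondingly, write $Z-\bar Z=Z^{(1)}+Z^{(2)}$ and $\widetilde W-\bar W=W^{(1)}+W^{(2)}$. Put $\epsilon_l=\ell+2\|W^{(l)}\|_F$. Boundedness gives $\E\epsilon_l^2\le C\ell^2$. If $\|W-\widetilde W\|_F\le\ell$ and $f(Z,W)\ne f(Z,\bar W)$, then $Z\in\mathcal B_{\epsilon_l}(\bar W)$ for $l=1$ or $l=2$.

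Given $\mathcal F$ and half $l$, this set is a fixed member of a definable family. Apply \eqref{eq:BE} to the other half, and then Lemma~\ref{lem:stable}. The conditional probability is at most
\[
 Cn^{-1/2}+C\epsilon_le^{C|\bar Z+Z^{(l)}|}.
\]
The vector $\bar Z+Z^{(l)}$ is a conditional expectation of $Z$, so its exponential moments are bounded. The Cauchy--Schwarz inequality yields $\E f(Z,W)=\E f(Z,\bar W)+O(\ell)$.

\emph{Step 3: smoothing.} Given $\mathcal F$, use \eqref{eq:BE} to replace $Z-\bar Z$ by a centered normal vector with covariance $\Var(Z\mid\mathcal F)$. This covariance is linear in the regional fractions of moderate observations. Its expected distance from $\Omega=\E\Var(Z\mid\mathcal F)$ is $O(n^{-1/2})$, and $\frac38I\preceq\Omega\preceq2I$. Total variation between uniformly nondegenerate normal laws is Lipschitz in their means and covariances. Hence
\[
 \E f(Z,W)=\E g(\bar Z,\bar W)+O(\ell),\qquad g(z,V)=\int f(y,V)\phi_\Omega(y-z)\,dy.
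\]
The function $g$ has bounded third derivatives in $z$. By Lemma~\ref{lem:stable},
\begin{equation}\label{eq:mixed}
 |\nabla_zg(z,V_1)-\nabla_zg(z,V_2)|\le C\|V_1-V_2\|_Fe^{C|z|}.
\end{equation}

\emph{Step 4: decoupling.} We use Lindeberg's replacement in the first argument only. Let $\zeta_i$ be independent normal vectors, independent of the data, with the means and covariances of $\bar\xi_i$. Put $S_i=\sum_{l<i}\zeta_l+\sum_{l>i}\bar\xi_l$. As in Step~1, the $S_i$ have bounded exponential moments. The $i$th replacement error is
\[
 \E\{g(S_i+\bar\xi_i,\bar W)-g(S_i+\zeta_i,\bar W)\}.
\]
The pair $(S_i,\bar W-\omega_i)$ is independent of $(\bar\xi_i,\omega_i,\zeta_i)$. By \eqref{eq:mixed} and the inequalities of Jensen and H\"older, substituting $\bar W-\omega_i$ for $\bar W$ changes this error by at most
\[
 C\,\E\big\{\|\omega_i\|_F\,|\bar\xi_i-\zeta_i|\,e^{C(|S_i|+|\zeta_i|)}\big\}\le C\E|\xi_i|^3.
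\]
After the substitution, the Taylor terms through order two cancel, and the remainder is at most $C\E|\xi_i|^3$. By \eqref{eq:moments}, the errors sum to $O(\ell)$.

By the law of total variance, $\sum_i\zeta_i$ plus an independent $N(0,\Omega)$ vector has law $N(\E Z,\Var Z)$. This is within $O(\ell)$ of $N(0,I)$ in total variation. Thus
\[
 \E f(Z,W)=\E\psi(\bar W)+O(\ell),\qquad \psi(V)=\int f(y,V)\phi_I(y)\,dy.
\]

\emph{Step 5: cancellation.} For $V\in\mathcal W$, \eqref{eq:exact} gives
\[
 \psi(V)=\int f(y,I)(\phi_I-\phi_V)(y)\,dy+\int\{f(y,V)-f(y,I)\}(\phi_I-\phi_V)(y)\,dy.
\]
Expanding the density shows that the first integral is $\mathcal L(V-I)+O(\|V-I\|_F^2)$, for a linear functional $\mathcal L$ of bounded norm. In the second, $|\phi_I-\phi_V|(y)\le C\|V-I\|_Fe^{-c|y|^2}$. Lemma~\ref{lem:stable} therefore bounds it by $C\|V-I\|_F^2$. The expansion extends outside $\mathcal W$ because $|\psi|\le1$. Finally, $\E\bar W=\E\widetilde W$ and $\E\|\bar W-I\|_F^2\le\E\|\widetilde W-I\|_F^2$. By \eqref{eq:moments}, $\E\psi(\bar W)=O(\ell)$.
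\end{proof}

\subsection{Polynomial boundaries in any dimension}
\citet{Lotz2015} bounds Euclidean tube volumes around varieties, and \citet{Kane2011} bounds their Gaussian surface area. We need a Gaussian bound for tubes of positive width. The proof combines Kane's restriction to a random circle with classical one-variable arguments of Cartan, Kolmogorov, and P\'olya.

\begin{lemma}[Neighborhoods of polynomial zero sets]\label{lem:tube}
If $p$ is a nonzero real polynomial on $\R^d$ of degree at most $K$, then $\gamma(\{p=0\}^\epsilon)\le CK\epsilon$ for an absolute constant $C$.
\end{lemma}
\begin{proof}
Put $\rho=200\epsilon$. We may assume $2K\rho\le1$. Let $Q\ne0$ be a complex polynomial of degree at most $2K$, with roots $\zeta_j$, and let $w$ be uniform on the unit circle. We first show that, with probability at least $1-CK\rho$,
\begin{equation}\label{eq:circle}
 \sup_{|h|\le\rho}|Q(w+h)|\le e^2|Q(w)|.
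\end{equation}

Consider the points $w$ for which some closed disc about $w$, of radius $x>0$, contains more than $x/(2\rho)$ roots. Disjoint discs of this kind have total radius at most $4K\rho$. By Vitali's covering lemma, these points have probability at most $CK\rho$. At every other $w$, the $j$th nearest root is at distance at least $2\rho j$.

Next, on the circle, $2wQ'(w)/Q(w)=\deg Q-F_1(w)+F_2(\bar w)$. Here $F_1$ collects the roots with $|\zeta_j|\ge1$ and $F_2$ the others. Each $F_l(w)$ is a sum of at most $2K$ terms $(1+bw)/(1-bw)$ with $|b|\le1$, so it has nonnegative real part in the disc. The real part of $2F_l/(F_l+1/\rho)$ is bounded, harmonic, nonnegative, and at least one where $|F_l|\ge1/\rho$. Its value at zero gives $P(|F_l|\ge1/\rho)\le4K\rho$. Outside these events, $|Q'/Q|\le3/(2\rho)$. Using $\log|1+y|\le\operatorname{Re}y+|y|^2/2$, we obtain, for $|h|\le\rho$,
\[
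 \log\Big|\frac{Q(w+h)}{Q(w)}\Big|\le\frac32+\sum_{j\ge1}\frac1{8j^2}<2.
\]
This proves \eqref{eq:circle}.

Let $G,G^*$ be independent standard normal vectors. Then $p(G\cos\theta+G^*\sin\theta)=e^{-iK\theta}Q(e^{i\theta})$, where $Q$ is almost surely nonzero and has degree at most $2K$. The law of this function is invariant under shifts of $\theta$. So \eqref{eq:circle} gives, with probability at least $1-CK\rho$,
\begin{equation}\label{eq:complex}
 \sup_{h\in\mathbb C,\,|h|\le\rho/2}|p(G\cos h+G^*\sin h)|\le e^3|p(G)|.
\end{equation}
Call $g$ good if $p(g)\ne0$ and \eqref{eq:complex} has probability at least $1/2$ given $G=g$. The other points have measure at most $CK\rho$.

Fix a good $g$ and write $p(g+y)=\sum_kp_k(y)$, with $p_k$ homogeneous of degree $k$. The coefficient $q_k(y)$ of $h^k$ in $p(g\cos h+y\sin h)$ is a polynomial of degree at most $k$ whose degree-$k$ part is $p_k$. Cauchy's estimate gives $|q_k(y)|\le e^3|p(g)|(2/\rho)^k$ on a set of Gaussian measure at least $1/2$. For any unit vector $\omega$, some line in direction $\omega$ meets this set in length at least one. P\'olya's inequality states that a monic polynomial of degree $k$ is at most $x$ in absolute value on a real set of length at most $4x^{1/k}$. Hence $|p_k(\omega)|\le e^3|p(g)|(8/\rho)^k$. For $|y|\le\epsilon$,
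\[
 |p(g+y)-p(g)|\le e^3|p(g)|\sum_{k\ge1}25^{-k}<|p(g)|.
\]
Thus no zero of $p$ lies within $\epsilon$ of a good point.
\end{proof}

\begin{lemma}[Perturbing the mean and the covariance]\label{lem:perturb}
Let $A$ be Borel and let $\mathcal Z\supseteq\partial A$ be closed. Suppose $\lambda\ge1$, $\epsilon\lambda^2\le1/4$, and
\[
 P(|Z-G|>\epsilon\lambda\text{ or }\|W-I\|>\epsilon)\le\eta
\]
for a standard normal $G$ with first coordinate $G_1$. Then, for an absolute constant $C$,
\[
 D\le\eta+C\big[\gamma(\mathcal Z^{5\epsilon\lambda})+\epsilon\lambda\,\E\{(1+|G_1|)\ind_A(G)\}+e^{-\lambda^2/8}\big].
\]
This holds however the pivot is defined when $Z\in\mathcal Z$ or $W$ is not positive definite.
\end{lemma}
\begin{proof}
Write $G=(t,r)$ and $Z=(t+h,\tilde r)$. Discard the failure of the coupling and the events $|t|>\lambda$ and $G\in\mathcal Z^{5\epsilon\lambda}$. Their probabilities are within the bound. On the remaining event, $Z\notin\mathcal Z$, $W\succ0$, $\ind_A(Z)=\ind_A(G)$, and
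\[
 M(Z,W)=\int\ind_A(x+h,\tilde r+(x-t)\beta)\phi_v(x+h)\,dx.
\]
Restricting this integral to $x\le t$ gives $N(Z,W)$. For $|x|\le\lambda$, the argument of $\ind_A$ is within $5\epsilon\lambda$ of $(x,r)$, and $|\phi_v(x+h)/\phi(x)-1|\le C\epsilon\lambda(1+|x|)\le C$. Both densities give $\{|x|>\lambda\}$ mass at most $Ce^{-\lambda^2/8}$. Hence $M$ and $N$ each differ from their values at $(G,I)$ by at most
\[
 \Delta(r)=C\int\big[\ind\{(x,r)\in\mathcal Z^{5\epsilon\lambda}\}+\epsilon\lambda(1+|x|)\ind_A(x,r)\big]\phi(x)\,dx+Ce^{-\lambda^2/8}.
\]
If $f(Z,W)\ne f(G,I)$, then $G\in A$ and $|N(G,I)-uM(G,I)|\le2\Delta(r)$. By \eqref{eq:slice}, this event has probability at most $4\E\Delta(r)$. Finally, $\E f(G,I)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\mathcal Z$ be the zero set of the product of the defining polynomials, and take $\lambda^2=8\log\{1/(K\epsilon)\}$. If $K\epsilon$ is below a small absolute constant, then $\epsilon\lambda^2\le1/4$, and Lemmas~\ref{lem:tube} and~\ref{lem:perturb} give the result. Otherwise it follows from $D\le1$.
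\end{proof}

\subsection{Ranking by fit}
\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Since $D_s\le p_s$, we may assume that $n$ is large. Let $(Z,W)$ refer to regions 0 and $s$ only.

\emph{Coupling.} Suppose independent centered vectors $\xi_i$ satisfy
\[
 |\E(x'\xi_i)^2(y'\xi_i)^{k-2}|\le\tfrac12k!(\tau|y|)^{k-2}\E(x'\xi_i)^2
 \quad\text{for all }x,y\text{ and }k\ge3.
\]
By \citet[Theorem~1.1]{Zaitsev1987} and Strassen's theorem, for each $b>0$ their sum can be coupled to within $b$ of a normal vector with the same covariance, except with probability $Ce^{-cb/\tau}$. The constants depend only on the dimension. Our moment and eigenvalue bounds give $\tau=C/\sqrt n$. Truncating the observations at $C\log n$ and applying Bernstein's inequality also gives $\|W-I\|\le C\sqrt{\log n/n}$, except with probability $Cn^{-m/2}$. Lemma~\ref{lem:perturb} thus applies with
\[
 \epsilon=C\sqrt{\log n/n},\qquad\lambda=C\sqrt{\log n},\qquad\eta+e^{-\lambda^2/8}\le Cn^{-m/2}.
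\]

\emph{Normal measure of a shell.} Let $\varphi$ be a normal density on $\R^m$ with any mean and covariance $R\Gamma_sR'$. Let $F(x)=\int_{|y|_*\le x}\varphi(y)\,dy$. For $x>0$, differentiating $F(x)=x^m\int_{|y|_*\le1}\varphi(xy)\,dy$ gives
\[
 F'(x)\le\frac{mF(x)}x+C\int_{|y|_*\le x}|\nabla\log\varphi|\,\varphi\le CF(x)^{1-1/m}.
\]
The last step uses $F(x)\le Cx^m$ and H\"older's inequality. Thus $F^{1/m}$ is Lipschitz on $\R$, uniformly in the mean, and
\begin{equation}\label{eq:shell}
 F(x+h)-F(x-h)\le C\{hF(x-h)^{1-1/m}+h^m\}.
\end{equation}

\emph{Conditioning on the rivals.} Fix the rivals' means. For $z=(z_0,z_s)$, let $\chi(z)$ be $\sqrt{n_s}$ times the difference between the fit of $s$ and the minimum of the rivals' fits and the cutoff. That minimum depends only on $z_0$. Because $n_s\le Bn_0$, the function $\chi$ has a Lipschitz constant that does not depend on the rivals or their number. Moreover, $\{\chi<0\}\subseteq A\subseteq\{\chi\le0\}$.

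Take $\mathcal Z=\{\chi=0\}$, and let $h=C\log n/\sqrt n$ bound the change in $\chi$ over distance $5\epsilon\lambda$. Put $q=\gamma\{\chi<-h\}$. The coupling gives $q\le p+\eta$, where $p$ is the probability of the report given the rivals. Apply \eqref{eq:shell} given $z_0$, and then Jensen's inequality, to obtain
\[
 \gamma(\mathcal Z^{5\epsilon\lambda})\le\gamma\{|\chi|\le h\}\le C(hq^{1-1/m}+h^m),\qquad\gamma(A)\le C(q+h^m).
\]
By H\"older's inequality, $\E\{(1+|G_1|)\ind_A(G)\}\le C\gamma(A)^{1-1/m}$. Lemma~\ref{lem:perturb} now bounds the calibration error given the rivals by $C(hp^{1-1/m}+h^m)$. Averaging gives $D_s\le C(hp_s^{1-1/m}+h^m)$. If $p_s\ge h^m$, the first term dominates. Otherwise $D_s\le p_s\le hp_s^{1-1/m}$. Finally, $\sum_sp_s^{1-1/m}\le J^{1/m}$.
\end{proof}

\section{Proofs of the limits}
This appendix proves Theorem~\ref{thm:lower}. With $m+1$ pre-treatment periods and one later period, an outcome path corresponds, by a linear bijection, to three quantities. These are its pre-treatment average, orthonormal coordinates $V\in\R^m$ of its centered pre-treatment path, and the post-treatment outcome minus that average, $H$. In (a)--(c), the average is an independent standard normal and $\E H=0$ in every region. The fit gap is $\bar V_0-\bar V_j$ and the estimate is $\bar H_0-\bar H_s$. The symbol $\zeta$ denotes an independent standard normal variable.

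\subsection{The rate}
\begin{proof}[Proof of part (a)]
We use a standard rare-jump construction. Take $m=J=1$ and always report. All coordinates are independent standard normals, except that the treated region has $H=\zeta+\sqrt n(b-\ell/n)$. Here $\ell=n^{-\delta/2}$ and $b$ is Bernoulli with mean $\ell/n$. The moments are bounded because $\E(\sqrt n\,b)^{2+\delta}=1$. For $\mathsf N$ binomial with parameters $n$ and $\ell/n$,
\[
 P(U\le\tfrac12)=P(\widehat\theta\le0)=\E\Phi\Big(\frac{\ell-\mathsf N}{\sqrt2}\Big)
 =\frac12+\ell\int_0^{1/\sqrt2}\{\phi(0)-\phi(x)\}\,dx+O(\ell^2).
\]
The integral is positive.
\end{proof}

\subsection{A narrow screen with skewed outcomes}
\begin{proof}[Proof of part (b)]
Take $m=J=1$. In the control region, $V$ and $H$ are independent standard normals. In the treated region, $H$ is standard normal and
\[
 V=H^2-1+\zeta-h\sqrt{2/n}\,H.
\]
Report if $(\bar V_0-\bar V_1)^2\le\kappa^2/n^2$. We choose the constants $h\in\R$ and $\kappa>0$ below.

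\emph{The limiting pivot.} Put $t_n=\sqrt{n/2}\,\widehat\theta$, with estimated variance $v_n\to_p1$. Let $\widehat g_j$ be the sample covariance of $V$ and $H$ in region $j$. Along the conditional line, $n(\bar V_0-\bar V_1)$ changes by
\[
 \Xi_n=\sqrt{n/2}\,(\widehat g_0+\widehat g_1)/v_n
\]
per unit of $t_n$. The central limit theorem gives a joint normal limit $(t,\Xi,\Upsilon)$ for $(t_n,\Xi_n,\sqrt n\bar V_0)$. From $\E(H^2-1)H^2=2$ and $\E(H^2-1)^2H^2=10$, we find
\[
 t\sim N(0,1),\qquad\Xi\mid t\sim N(t-h,5).
\]
The limit $\Upsilon\sim N(0,3)$ is independent of both, because odd moments of $H$ vanish.

The variable $\bar V_1$ is independent of $(t_n,v_n,\Xi_n,\bar V_0)$. Given these four, $n(\bar V_0-\bar V_1)/\kappa$ has density $\kappa n^{-1/2}\phi(\sqrt n\bar V_0-\kappa x/\sqrt n)$ at $x$. Hence $\sqrt n\,p_s\to\kappa/\sqrt{2\pi}$. Conditional on the report, $(t_n,\Xi_n)$ keeps its limit, and the position within the screen becomes independent and uniform. The pivot therefore converges in conditional law to
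\[
 U(t,L,w)=\frac{\Phi(t)-\Phi(t-Lw)}{\Phi(t+L(1-w))-\Phi(t-Lw)},\qquad L=\frac{2\kappa}{|\Xi|},
\]
where $w$ is an independent uniform variable on $[0,1]$. This function is strictly increasing in $w$, so the limit has no atoms. Let $e(t,L)$ be the probability over $w$ that it falls outside $[\alpha/2,1-\alpha/2]$, minus $\alpha$.

\emph{Three properties of $e$.} First, for fixed $L$,
\begin{equation}\label{eq:e1}
 \int e(t,L)\phi(t)\,dt=0.
\end{equation}
Indeed, given $t-Lw=y$, the variable $t$ is standard normal restricted to $[y,y+L]$. With the true covariance, the slope is the constant $-h$. Thus \eqref{eq:e1} proves the last assertion of (b); for $h=0$ the limiting pivot is simply $\Phi(t)$.

Second, expanding $\phi(t+Ly)/\phi(t)$ for $|y|\le1$ gives
\[
 U(t,L,w)=w+\tfrac12tLw(1-w)+O\{(1+t^2)L^2\}
\]
when $(1+t^2)L^2$ is small. So $P(U\le u)=u-\frac12tLu(1-u)+O\{(1+t^2)L^2\}$. The linear terms at $\alpha/2$ and $1-\alpha/2$ cancel, and
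\begin{equation}\label{eq:e2}
 |e(t,L)|\le C\min\{1,(1+t^2)L^2\}.
\end{equation}

Third, for fixed $b>0$ and $t\to\infty$, $U(t,b/t,w)\to(1-e^{-bw})/(1-e^{-b})$. This limit has a density on $[0,1]$ proportional to $\{1-u(1-e^{-b})\}^{-1}$. A strictly convex density gives $[\alpha/2,1-\alpha/2]$ mass below $1-\alpha$. Hence
\begin{equation}\label{eq:e3}
 \lim_{t\to\infty}e(t,b/t)>0.
\end{equation}

\emph{Choice of the constants.} The limiting excess rejection probability is
\[
 \mathcal E(h,\kappa)=\kappa\iint e(t,2/|x|)\,\phi(t)\phi_5(\kappa x-t+h)\,dx\,dt.
\]
Put $\Psi(t)=\int e(t,2/|x|)\,dx$. By \eqref{eq:e2}, $\int|e(t,2/|x|)|\,dx\le C(1+|t|)$. Substitute $x=ty$ and use \eqref{eq:e2}, \eqref{eq:e3}, and dominated convergence. This shows that $\Psi(t)/t$ has a positive limit as $t\to\infty$. As $\kappa\downarrow0$, $\mathcal E(h,\kappa)/\kappa$ converges to a positive multiple of $\E\Psi(h/6+\sqrt{5/6}\,\zeta)$. This is positive at some large $h=h_0$.

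The integral defining $\mathcal E(h_0,\kappa)$ converges locally uniformly for complex $\kappa$ near the positive axis, since the real part of its Gaussian exponent remains negative definite in $(t,x)$. Thus $\mathcal E(h_0,\cdot)$ is real analytic and not identically zero. Choose $\kappa>\sqrt{2\pi}L_0$ with $\mathcal E(h_0,\kappa)\ne0$. Fubini's theorem and \eqref{eq:e1} give $\int\mathcal E(h,\kappa)\,dh=0$. By continuity in $h$, we have $\mathcal E(h,\kappa)>0$ for some $h$.
\end{proof}

\subsection{Too many controls or comparisons}
\begin{proof}[Proof of part (c)]
Let $\sigma$ be uniform on $\{-1,1\}^m$, independently for each observation, and let $e_1$ be the first coordinate vector. Choose $a_1<\cdots<a_J$ in $[n^{-2},n^{-2}+n^{-3}]$. Set $(V,H)=(\sigma,\zeta)$ in the treated region and $(V,H)=(\sigma+a_je_1,\zeta-\sigma_1)$ in control $j$. The conditions of Theorem~\ref{thm:rank} hold with a fixed $B$.

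Say that $j$ matches if its sample mean $\bar\sigma_j$ equals $\bar\sigma_0$. Given $\bar\sigma_0$, matches are independent. When $\sqrt n|\bar\sigma_0|$ is bounded, each has probability at least $cn^{-m/2}$, by the binomial local limit theorem. So at least two candidates match with probability tending to one. Other candidates have fit at least $2/n-2/n^2$, so the winner $s$ is the first match. Let $j$ be another match.

Parametrize the conditional line as $Y+xn\widehat\Sigma c_s$. The means $\bar V_0$ and $\bar V_s$ move by $xb_0$ and $xb_s$, where $b_0$ and $-b_s$ are the sample covariances of $V$ with $H$. The estimate moves by $xn\widehat v$. Bernstein's inequality and $\log J=o(n)$ show that, with probability tending to one and simultaneously for all candidates,
\[
 |b_0|\le0.1,\qquad|b_s-e_1|\le0.1,\qquad2\le n\widehat v\le4,\qquad|\widehat\theta_s|\le1.
\]
For $x>0$, beating $j$ requires $a_s+0.8x\le a_j+0.1x$, so $x\le2n^{-3}$. For $-n^{-2}\le x\le0$, the fit of $s$ is at most $a_s-0.8|x|$, and every rival's fit exceeds $a_s-0.1|x|$. All these $x$ reproduce the report. The reference density varies by a factor $1+O(1/n)$ on $|x|\le n^{-2}$. Hence $1-U_s\le C/n$, and the interval excludes zero for large $n$.
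\end{proof}

\begin{proof}[Proof of part (d)]
Take $\mu=0$, $\Sigma=I_2$, and $c_s=(1,0)'$. Obtain $Y$ from $G$ by rounding its second coordinate to the nearest multiple of $\epsilon$. Give $\widehat\Sigma$ unit diagonal and off-diagonal entry $\iota\in(0,\epsilon)$. Report if $k\epsilon-\iota^3<Y_2<k\epsilon+\iota^2$ for some integer $1\le k\le K/2$. This event does not depend on $\iota$ and has probability at least $cK\epsilon$. On it, $\mathcal T$ consists of $(Y_1-\iota^2,Y_1+\iota)$ and finitely many translates by nonzero multiples of $\epsilon/\iota$. Thus $U_s\to0$ as $\iota\downarrow0$, and $D_s\ge p_s/2$ for small $\iota$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Andrews et~al.(2021)]{AKM2021} Andrews, I., T. Kitagawa, and A. McCloskey (2021). Inference after estimation of breaks. \emph{Journal of Econometrics} 224, 39--59.
\bibitem[Andrews et~al.(2024)]{AKM2024} Andrews, I., T. Kitagawa, and A. McCloskey (2024). Inference on winners. \emph{Quarterly Journal of Economics} 139, 305--358.
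\bibitem[Bakshi et~al.(2026)]{BGGP2026} Bakshi, S., L. Gao, Z. Gao, and S. Panigrahi (2026). Flexible inference for winners with conditional validity. arXiv:2607.18545.
\bibitem[Bentkus and G\"otze(1996)]{BG1996} Bentkus, V., and F. G\"otze (1996). The Berry--Esseen bound for Student's statistic. \emph{Annals of Probability} 24, 491--503.
\bibitem[Bhattacharya(1975)]{Bhatt1975} Bhattacharya, R. N. (1975). On errors of normal approximation. \emph{Annals of Probability} 3, 815--828.
\bibitem[Bhattacharya and Ranga Rao(1976)]{BR1976} Bhattacharya, R. N., and R. Ranga Rao (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.
\bibitem[Bonis(2020)]{Bonis2020} Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probability Theory and Related Fields} 178, 827--860.
\bibitem[Hoshino and Nakano(2026)]{HN2026} Hoshino, T., and R. Nakano (2026). Valid tests and confidence intervals in difference-in-difference. arXiv:2610.01464.
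\bibitem[Kane(2011)]{Kane2011} Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Computational Complexity} 20, 389--412.
\bibitem[Lee et~al.(2016)]{Lee2016} Lee, J. D., D. L. Sun, Y. Sun, and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. \emph{Annals of Statistics} 44, 907--927.
\bibitem[Loftus and Taylor(2015)]{LT2015} Loftus, J. R., and J. E. Taylor (2015). Selective inference in regression models with groups of variables. arXiv:1511.01478.
\bibitem[Lotz(2015)]{Lotz2015} Lotz, M. (2015). On the volume of tubular neighborhoods of real algebraic varieties. \emph{Proceedings of the American Mathematical Society} 143, 1875--1889.
\bibitem[Panigrahi(2023)]{Panigrahi2023} Panigrahi, S. (2023). Carving model-free inference. \emph{Annals of Statistics} 51. arXiv:1811.03142.
\bibitem[Rasines and Young(2023)]{RY2023} Rasines, D. G., and G. A. Young (2023). Local asymptotics of selection models with applications in Bayesian selective inference. arXiv:2311.08365.
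\bibitem[Tian and Taylor(2017)]{TT2017} Tian, X., and J. Taylor (2017). Asymptotics of selective inference. \emph{Scandinavian Journal of Statistics} 44, 480--499.
\bibitem[Tian and Taylor(2018)]{TT2018} Tian, X., and J. Taylor (2018). Selective inference with a randomized response. \emph{Annals of Statistics} 46, 679--710.
\bibitem[Tibshirani et~al.(2018)]{TRTW2018} Tibshirani, R. J., A. Rinaldo, R. Tibshirani, and L. Wasserman (2018). Uniform asymptotic inference and the bootstrap after model selection. \emph{Annals of Statistics} 46, 1255--1287.
\bibitem[van den Dries(1998)]{vdD1998} van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\bibitem[Wang et~al.(2024)]{WPH2024} Wang, Y., S. Panigrahi, and X. He (2024). Asymptotically-exact selective inference for quantile regression. arXiv:2404.03059.
\bibitem[Wilkie(1999)]{Wilkie1999} Wilkie, A. J. (1999). A theorem of the complement and some new o-minimal structures. \emph{Selecta Mathematica} 5, 397--421.
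\bibitem[Zaitsev(1987)]{Zaitsev1987} Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probability Theory and Related Fields} 74, 535--566.
\end{thebibliography}
\end{document}
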